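# CERTAINTY EQUIVALENCE IN INVERSE PROBLEMS WITH A NOISY OPERATOR: GAUSSIAN SIGNALS AND ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

We observe $Y=A\theta+\varepsilon\xi$ and $X=A+\sigma\eta$, where $\xi$ and $\eta$ are Gaussian white noises. Let $A$ have any known law with $\mathbb E\|A\|^2<\infty$, and let $\theta$ be an independent centered Gaussian signal of known covariance with $\sigma^2\mathbb E\|\theta\|^2=o(\varepsilon^2)$. We prove that the optimal quadratic risk is that of the problem with the *known* operator $\mathbb E[A\mid X]$, up to a factor $1+o(1)$ and an averaging over noise levels $(1+o(1))\sigma$. The bounds are non-asymptotic and dimension-free. For Gaussian signals they characterize, to the same accuracy, the attainable continuous risk bounds on any bounded, entrywise closed class of operators. For ellipsoids they give a Pinsker theorem, with constant one when the least favourable prior is spread over many directions. It covers random operators and, for Hilbert–Schmidt ellipsoids, convex classes of operators. A counterexample shows that the formula can fail when the worst case is taken over both an ellipsoid and a non-convex class.

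Key words: calibration, exact minimax constant, innovation process, noisy operator, oracle inequalities, van Trees inequality.

2020 Mathematics Subject Classification: 62G05, 62C20, 62C10.

## 1. Introduction

In many inverse problems the forward operator is itself the result of a measurement. After a choice of orthonormal bases, the standard model for this situation is

$$Y=A\theta+\varepsilon\xi,\qquad X=A+\sigma\eta. \tag{1.1}$$

Here $\theta\in\ell^2$ is the signal, $A$ is a bounded operator on $\ell^2$, and $\varepsilon,\sigma>0$ are known. The entries of the vector $\xi$ and of the matrix $\eta$ are independent standard Gaussian variables. Finite matrices are included. We estimate $\theta$ under quadratic loss.

The existing theory treats one structure of $A$ at a time. For diagonal matrices we refer to Cavalier and Hengartner [3] and Johannes and Schwarz [14], and for block-diagonal ones to Delattre *et al.* [6]. Efromovich and Koltchinskii [7] and Hoffmann and Reiss [12] obtained rates for operators with a stable Galerkin scheme. Trabs [22] studied posterior contraction, and Spokoiny [21] gave finite-sample expansions for a penalized likelihood estimator below a critical dimension. In a related regression model, Dang, Patil and Rinaldo [5] found the effect of unknown eigenvectors on the rate of prediction.

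Sharp constants for non-diagonal matrices were considered by Marteau [16], whose paper is our starting point. He showed that a blockwise Stein rule is asymptotically as good as the best monotone filter built with the true $A$. His assumptions include polynomial ill-posedness, nearly diagonal inverse Galerkin matrices, a vanishing projection error, and $\sigma\log^{1+\tau}(1/\sigma)=o(\varepsilon)$ for some $\tau>0$. He asked how the structure of $A$ and its noise govern such results, and observed that Pinsker's theorem [20] was missing in this framework. For random operators observed *without* noise, Pathak, Wainwright and Xiao [19] have since characterized the minimax risk on ellipsoids up to a universal constant.

Our aim is to answer the question without choosing a structure. Let $\Phi(A,\Sigma)$ be the optimal risk when $A$ is known and $\theta\sim\mathcal N(0,\Sigma)$. Let $A$ be random, square integrable and independent of $\theta$. If $\sigma^2\operatorname{tr}\Sigma=o(\varepsilon^2)$, we show that

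$$\inf_T\mathbb E\|T(X,Y)-\theta\|^2\ \approx\ \mathbb E\,\Phi\big(\mathbb E[A\mid X],\Sigma\big). \tag{1.2}$$

The sign $\approx$ hides a factor $1+o(1)$ and an averaging of the right-hand side over noise levels $(1+o(1))\sigma$. Thus the structure of $A$ matters only through the way in which it allows $X$ to be denoised. The part of $A$ that cannot be learned is lost as a source of signal, but it adds no noise to first order.

The condition on $\sigma$ does not make $A$ essentially known. When there are many rows, $\mathbb E[A\mid X]$ can be far from $A$ and the constant in the risk changes (Section 5.2).

Replacing a regressor by its conditional mean is an old device. It appears as regression calibration [2], in random effects methods for many instruments [4], and in the approximation error approach to inverse problems [15]. To our knowledge, its sharp optimality for an arbitrary law and in arbitrary dimension is new.

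There are two difficulties. First, a filter computed from $X$ may select directions in which the posterior variance of $A$ is large. We deal with this by averaging the filter along a Brownian calibration path. Second, $Y$ carries information about $A$, which a nonlinear estimator may use. We deal with this by a van Trees inequality in which $Y$ is generated from an additional calibration.

Section 2 describes the estimator and Section 3 states the precise form of (1.2). Section 4 draws the minimax consequences, and Section 5 computes two examples. The lemmas and the remaining proofs are in Sections 6 and 7.

## 2. Construction of the Estimator

**2.1. Linear estimation with a known operator.** We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For a non-negative trace class operator $\Sigma$, put

$$Z(A,\Sigma)=\Sigma A^*(A\Sigma A^*+\varepsilon^2I)^{-1},$$

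$$P(A,\Sigma)=\Sigma^{1/2}\big(I+\varepsilon^{-2}\Sigma^{1/2}A^*A\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}.$$

These are the Wiener filter and its error covariance. With $Z=Z(A,\Sigma)$,

$$(ZA-I)\Sigma(ZA-I)^*+\varepsilon^2ZZ^*=P(A,\Sigma). \tag{2.1}$$

Moreover,

$$\Phi(A,\Sigma):=\operatorname{tr}P(A,\Sigma)=\min_Z\big\{\|(ZA-I)\Sigma^{1/2}\|_2^2+\varepsilon^2\|Z\|_2^2\big\}. \tag{2.2}$$

In particular, $\Phi(A,x\Sigma)\ge x\Phi(A,\Sigma)$ for $0\le x\le1$. As a function of $A^*A$, $\Phi$ is convex and non-increasing.

**2.2. The calibration path.** Call $t=\sigma^{-2}$ the *precision* of $X$. Let $(\beta_s)_{s\le t}$ be a matrix of independent Brownian bridges on $[0,t]$, independent of everything else. Set $X_s=X+\beta_s/s$. Then

$$sX_s=sA+B_s,\qquad 0<s\le t, \tag{2.3}$$

where the entries of $B$ are independent standard Brownian motions. So $X_s$ is an observation of $A$ with precision $s$. This is a continuous form of Gaussian sample splitting [17]. For $s>t$, formula (2.3) defines a hypothetical observation that we use only in bounds.

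Given a law $\pi$ for $A$, define entry by entry

$$\hat A_s=\mathbb E[A\mid X_s].$$

The bridge of $B$ on $[0,s]$ is independent of $(A,X_s)$. Hence $\hat A_s=\mathbb E[A\mid\mathcal F_s]$, where $\mathcal F_s$ is generated by $(X_u)_{u\le s}$. A version that is jointly measurable in $(s,X_s)$ is obtained by applying Bayes' formula to growing finite corners of $X_s$ and passing to the limit. The flow of posterior laws is Eldan's stochastic localization [8].

**2.3. The averaged filter.** Choose a window $0<\Delta\le t$ and set

$$Z_s=Z(\hat A_s,\Sigma),\qquad \theta^\star=\Big(\frac1\Delta\int_{t-\Delta}^tZ_s\,ds\Big)Y. \tag{2.4}$$

The estimator is linear in $Y$. The auxiliary bridges can be integrated out, which does not increase any quadratic risk.

## 3. Main Results

**3.1. Notation and assumptions.** The noises are always independent of $(A,\theta)$.

**Assumption A.** The operator has a law $\pi$ with $\mathbb E\|A\|^2<\infty$.

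**Assumption B.** The signal is independent of $A$ and has law $\mathcal N(0,\Sigma)$, with $0<\operatorname{tr}\Sigma<\infty$.

Assumption A gives $\mathbb E\|\hat A_s\|^2<\infty$. The value of the moment enters none of the bounds. Estimators may depend on $\pi$ and $\Sigma$. We write

$$F_\pi(s,\Sigma)=\mathbb E\,\Phi(\hat A_s,\Sigma).$$

**3.2. Main result.**

**Theorem 1.** *Suppose that Assumptions A and B hold. Let $\Delta>0$, $\gamma^2=\operatorname{tr}\Sigma/(\varepsilon^2\Delta)$ and $h\in\ell^2$.*

(i) *Every estimator $T=T(X,Y)$ satisfies, for all $s\ge t+\Delta$,*

$$\mathbb E\langle T-\theta,h\rangle^2\ge(1-8\gamma^2)\,\mathbb E\langle P(\hat A_s,\Sigma)h,h\rangle .$$

(ii) *If $\Delta\le t$, the estimator (2.4) satisfies*

$$\mathbb E\langle\theta^\star-\theta,h\rangle^2\le\frac{(1+2\gamma)^2}{\Delta}\int_{t-\Delta}^t\mathbb E\langle P(\hat A_s,\Sigma)h,h\rangle\,ds .$$

*Part (ii) remains true for any signal independent of $A$ with $\mathbb E\theta\theta^*=\Sigma$.*

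The proof is in Section 7. Summing over an orthonormal basis gives

$$\frac{1-8\gamma^2}{\Delta}\int_{t+\Delta}^{t+2\Delta}F_\pi(s,\Sigma)\,ds\ \le\ \inf_T\mathbb E\|T-\theta\|^2\ \le\ \frac{(1+2\gamma)^2}{\Delta}\int_{t-\Delta}^{t}F_\pi(s,\Sigma)\,ds. \tag{3.1}$$

Put $\gamma_0=\sigma\sqrt{\operatorname{tr}\Sigma}/\varepsilon$ and take $\Delta=\gamma_0t$, so that $\gamma^2=\gamma_0$. If $\gamma_0\to0$, both factors in (3.1) tend to one, and only precisions $(1+o(1))t$ occur. This is the meaning of (1.2). The law $\pi$, the covariance and the dimensions may all vary with $\varepsilon$.

The condition $\gamma_0\to0$ cannot be weakened in general. Take scalars $\theta\sim\mathcal N(0,1)$ and $A$ uniform on $[1,2]$, and let $\sigma=\gamma_0\varepsilon\to0$ with $\gamma_0$ fixed. By the Bernstein–von Mises theorem and Fatou's lemma, the Bayes risk is at least $(1+\gamma_0^2-o(1))\varepsilon^2\mathbb EA^{-2}$. On the other hand, $F_\pi(s,1)\sim\varepsilon^2\mathbb EA^{-2}$ whenever $s\to\infty$.

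## 4. Minimax Results

A *class* $\mathcal A$ is a non-empty, norm-bounded set of operators that is closed under entrywise limits. With entrywise convergence it is a compact metrizable space. We also consider ellipsoids

$$\Theta=\Big\{\theta:\sum_kv_k^2\theta_k^2\le Q\Big\},\qquad 0<v_1\le v_2\le\cdots,$$

with $v_k\to\infty$ in the infinite-dimensional case. The radius of $\Theta$ is $R=\sqrt Q/v_1$.

Let $\mathcal S$ be the set of non-negative $\Sigma$ such that the matrix $S_\Sigma=(v_kv_l\Sigma_{kl}/Q)$ has trace at most one. It contains the second moment of every prior on $\Theta$, and $\operatorname{tr}\Sigma\le R^2$ on $\mathcal S$. Put

$$c(\Sigma)=\max\big\{1/12,\ 1-10\|S_\Sigma\|^{1/3}\big\}.$$

**4.1. An arbitrary class and a Gaussian signal.** Here the operator is deterministic. Given a target risk $\rho(A)$, define

$$\Psi_\rho(s)=\sup_\pi\frac{F_\pi(s,\Sigma)}{\int\rho\,d\pi},$$

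where $\pi$ runs over all laws on $\mathcal A$.

**Theorem 2.** *Let $\mathcal A$ be a class, let $\rho$ be positive and continuous on $\mathcal A$, and let $\theta$ satisfy Assumption B. For $0<\Delta<t$ and $\gamma^2=\operatorname{tr}\Sigma/(\varepsilon^2\Delta)$,*

$$(1-8\gamma^2)\,\Psi_\rho(t+\Delta)\le\inf_T\sup_{A\in\mathcal A}\frac{\mathbb E_A\|T-\theta\|^2}{\rho(A)}\le(1+2\gamma)^2\,\Psi_\rho(t-\Delta).$$

*Proof.* The lower bound is Theorem 1(i) applied to each $\pi$.

Next, $\Psi_\rho$ is non-increasing. For $s>s'$, split $X_s$ into conditionally independent observations with precisions $s-s'$ and $s'$. Let $\pi'$ be the posterior law given the first one. Then

$$F_\pi(s,\Sigma)=\mathbb EF_{\pi'}(s',\Sigma)\le\Psi_\rho(s')\,\mathbb E\!\int\rho\,d\pi'=\Psi_\rho(s')\int\rho\,d\pi .$$

Put $C=(1+2\gamma)^2\Psi_\rho(t-\Delta)$. By (3.1), the Bayes risk under each $\pi$ is at most $C\int\rho\,d\pi$. For every $\delta>0$, Lemma 3 then gives an estimator with risk at most $C\rho+\delta$ on $\mathcal A$. Since $\min\rho>0$, the upper bound follows. □

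The choice $\rho=1$ gives the minimax risk. The choice $\rho=\Phi(\cdot,\Sigma)$ tells us when one can mimic the oracle that knows $A$.

**Corollary 1.** *Let $\theta$ satisfy Assumption B and let $\gamma_0\to0$. Suppose that $\Phi(\cdot,\Sigma)$ is continuous on the class $\mathcal A$, as it is when $\mathcal A$ is norm-compact. Consider the property that some estimator satisfies*

$$\mathbb E_A\|T-\theta\|^2\le(1+o(1))\,\Phi(A,\Sigma)\quad\text{uniformly in }A\in\mathcal A, \tag{4.1}$$

*and the condition*

$$\mathbb E\,\Phi(\hat A_s,\Sigma)\le(1+o(1))\,\mathbb E\,\Phi(A,\Sigma)\quad\text{uniformly over laws on }\mathcal A. \tag{4.2}$$

*Condition (4.2) at $s=(1-\gamma_0)t$ is sufficient for (4.1). At $s=(1+\gamma_0)t$ it is necessary.*

This is Theorem 2 with $\Delta=\gamma_0t$.

**4.2. An arbitrary law and an ellipsoid.** Now the signal is deterministic and the operator is random. Let

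$$r(\pi,\Theta)=\inf_T\sup_{\theta\in\Theta}\mathbb E_{\pi,\theta}\|T-\theta\|^2 .$$

**Theorem 3.** *Suppose that Assumption A holds. For every $\Sigma\in\mathcal S$ and $s\ge t+4R^2/\varepsilon^2$,*

$$r(\pi,\Theta)\ge c(\Sigma)\,F_\pi(s,\Sigma). \tag{4.3}$$

*For $0<\Delta\le t$,*

$$r(\pi,\Theta)\le\Big(1+\frac{2R}{\varepsilon\sqrt\Delta}\Big)^2\sup_{\Sigma\in\mathcal S}\frac1\Delta\int_{t-\Delta}^tF_\pi(s,\Sigma)\,ds. \tag{4.4}$$

*Proof.* By Theorem 1(ii), the right-hand side of (4.4) bounds the Bayes risk of every prior on $\Theta$. Lemma 3 gives (4.4).

For (4.3), take $x\in(0,1]$, $V=(x\Sigma)^{1/2}$ and a white noise $g$. Put

$$q=Q^{-1}\sum_kv_k^2(Vg)_k^2 .$$

This quadratic form has the same non-zero eigenvalues as $xS_\Sigma$. Therefore

$$\mathbb Eq\le x,\qquad\operatorname{Var}q\le2\|S_\Sigma\|,\qquad\|\nabla q\|^2\le4x\|S_\Sigma\|\,q.$$

We apply Lemma 2 with a weight $w$ that vanishes when $q\ge1$. Then $Vg\in\Theta$ on $\{w>0\}$. Summing over a basis and using (2.2), we obtain

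$$r(\pi,\Theta)\ge\frac{x\,(\mathbb Ew)^2}{\mathbb Ew^2+\mathbb E\|\nabla w\|^2}\,F_\pi(s,\Sigma).$$

First take $x=1/4$ and $w=(1-\sqrt q)_+$. Then $\mathbb Ew\ge1/2$, $\mathbb Ew^2\le\mathbb Ew$ and $\|\nabla w\|^2\le1/4$. The factor is at least $1/12$.

Next suppose that $y=\|S_\Sigma\|^{1/3}\in(0,1/10)$. Take $x=1-2y$ and $w=\min\{1,(1-q)_+/y\}$. Chebyshev's inequality gives $\mathbb Ew\ge1-2y$, and we have $\|\nabla w\|^2\le4y$. The factor is at least $(1-2y)^3/(1+4y)\ge1-10y$. □

To read this as Pinsker's theorem, put $\psi(s)=\sup_{\Sigma\in\mathcal S}F_\pi(s,\Sigma)$ and $\Delta=t\sigma R/\varepsilon$. Suppose that:

- $\sigma R=o(\varepsilon)$;
- $\psi(s)\sim\psi(t)$ uniformly for $|s-t|\le\Delta$;
- $\psi(t+\Delta)$ is asymptotically attained by covariances with $\|S_\Sigma\|\to0$.

Then

$$r(\pi,\Theta)\sim\sup_{\Sigma\in\mathcal S}\mathbb E\,\Phi\big(\mathbb E[A\mid X],\Sigma\big). \tag{4.5}$$

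A condition like the third is needed even for known $A$, as the problem of one bounded normal mean shows. The right-hand side of (4.5) is the functional of [19], evaluated at the denoised operator.

**4.3. The worst case in both arguments.** Let

$$r(\mathcal A,\Theta)=\inf_T\sup_{A\in\mathcal A,\,\theta\in\Theta}\mathbb E_{A,\theta}\|T-\theta\|^2 .$$

Denote by $\bar{\mathcal A}$ the entrywise closed convex hull of $\mathcal A$, and put $R_2^2=Q\sum_kv_k^{-2}$.

**Theorem 4.** *Let $\mathcal A$ be a class and suppose that $R_2<\infty$. For all $\varepsilon,\sigma>0$,*

$$\sup_{A\in\mathcal A,\,\Sigma\in\mathcal S}c(\Sigma)\,\Phi(A,\Sigma)\le r(\mathcal A,\Theta)\le\Big(1+\frac{2\sigma R_2}{\varepsilon}\Big)^2\sup_{A\in\bar{\mathcal A},\,\Sigma\in\mathcal S}\Phi(A,\Sigma).$$

*Proof.* The lower bound is (4.3) for point masses.

Let $\bar r$ be the supremum on the right, and fix a joint prior on $\mathcal A\times\Theta$. Put $\Sigma_s=\mathbb E[\theta\theta^*\mid\mathcal F_s]\in\mathcal S$. We use (2.4) with $\Delta=t$ and $Z_s=Z(\hat A_s,\Sigma_s)$. The error is

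$$\frac1t\int_0^t\big[(Z_s\hat A_s-I)\theta+\varepsilon Z_s\xi\big]\,ds+M\theta,\qquad M=\frac1t\int_0^tZ_s(A-\hat A_s)\,ds .$$

Given $\mathcal F_s$, the bracket has second moment $\Phi(\hat A_s,\Sigma_s)$. This is at most $\bar r$, because $\hat A_s\in\bar{\mathcal A}$. So the first term has $L^2$ norm at most $\sqrt{\bar r}$. We also have $\varepsilon^2\|Z_s\|_2^2\le\bar r$.

Let $\Gamma=\operatorname{diag}(\sqrt Q/v_k)$. For $\theta\in\Theta$ we have $\|M\theta\|\le\|M\Gamma\|_2$. Lemma 1, applied to each entry of $M\Gamma$, gives

$$\mathbb E\|M\Gamma\|_2^2\le\frac{4R_2^2}{t^2}\int_0^t\mathbb E\|Z_s\|_2^2\,ds\le\frac{4\sigma^2R_2^2}{\varepsilon^2}\,\bar r .$$

The triangle inequality and Lemma 3 finish the proof. □

For a convex class and $\sigma R_2=o(\varepsilon)$, the worst Pinsker bound of the known-operator problems is therefore attained. For $v_k=k^\alpha$, the hypothesis $R_2<\infty$ is the condition $\alpha>1/2$ of [16].

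Some non-convex classes reduce to Theorem 3. Suppose that there are finitely many rows and that $\mathcal A=\{OA_0:O\in G\}$, where $G$ is a compact group of orthogonal matrices. This covers, for instance, an unknown order or unknown signs of the detectors. Replacing $T$ by $\int_GT(OX,OY)\,dO$ shows that $r(\mathcal A,\Theta)=r(\pi,\Theta)$, where $\pi$ is the image of the Haar measure.

One might expect $r(\mathcal A,\Theta)$ to be comparable to $\sup_{\pi,\Sigma}F_\pi$ for every class. This is false, because the signal can be matched to a hidden feature of the operator.

**Proposition 1.** *Let $\varepsilon=1$ and $\sigma_1,\sigma_2,\delta>0$. There are a finite class $\mathcal A$ and a finite-dimensional ellipsoid with $R_2^2\le2$ such that $r(\mathcal A,\Theta)\ge1/3$ when $\sigma=\sigma_1$, whereas*

$$F_\pi(s,\Sigma)\le2\delta\quad\text{for all laws }\pi\text{ on }\mathcal A,\ \ \Sigma\in\mathcal S,\ \ s\ge\sigma_2^{-2}+16 .$$

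The case of interest is $\sigma_1\ll\sigma_2\ll1$. The proof is in Section 7.

**4.4. Conclusion.** Suppose that $\sigma$ times the size of the signal is small compared with $\varepsilon$. In the settings of Theorems 1–3, joint estimation of $A$ and $\theta$ then brings no first-order gain, subject to the stated change of precision and, for ellipsoids, to the factor $c(\Sigma)$. It is enough to denoise the operator and apply a linear filter.

Our estimators use $\Sigma$ or $\Theta$. Unlike the rule of [16], they do not adapt to the smoothness of the signal. We make no claim about the cost of computing $\hat A_s$, and we give no sharp formula for larger $\sigma$.

## 5. Examples

In this section $v_k=k^\alpha$, $Q$ is fixed, $\varepsilon\to0$ and $\sigma=o(\varepsilon)$.

**5.1. Full matrices.** Let $\alpha>1/2$, $\beta>0$, $L\ge1$ and $D=\operatorname{diag}(k^{-\beta})$. Consider the convex class

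$$\mathcal A=\big\{MD:\ \|M\|\le L,\ \langle Mh,h\rangle\ge\|h\|^2\text{ for all }h\big\}.$$

It contains $D$, and every member satisfies $A^*A\ge D^2$. Hence $\Phi(A,\Sigma)\le\Phi(D,\Sigma)$. By Theorem 4 and Pinsker's theorem for diagonal operators [1, 20], $r(\mathcal A,\Theta)$ is asymptotically equal to the minimax risk for the known operator $D$. No near-diagonality is needed, and no logarithmic gap between $\sigma$ and $\varepsilon$.

**5.2. Many detectors.** Let $\alpha>0$ and $\beta>1/2$. Suppose that $A$ has $m$ rows and entries

$$a_{ik}=k^{-\beta}\zeta_{ik}/\sqrt m,$$

where the $\zeta_{ik}$ are independent copies of a fixed centered sub-Gaussian variable $\zeta$ of variance one. With an independent $N\sim\mathcal N(0,1)$, put

$$\chi(x)=\mathbb E\big(\mathbb E[\zeta\mid\sqrt x\,\zeta+N]\big)^2 .$$

This function is continuous, non-decreasing and positive for $x>0$. For Gaussian entries $\chi(x)=x/(1+x)$, and for random signs $\chi(x)=\mathbb E\tanh(x+\sqrt xN)$.

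Let $n=\varepsilon^{-2/(2\alpha+2\beta+1)}$ and assume that $m\sigma^2n^{2\beta}\to\lambda\in(0,\infty)$. This implies $m/n\to\infty$. Put $d(x)=x^{-2\beta}\chi(x^{-2\beta}/\lambda)$. We claim that

$$r(\pi,\Theta)\sim n^{-2\alpha}\int_0^\infty\frac{(1-\kappa x^\alpha)_+}{d(x)}\,dx,\qquad\text{where }\ \int_0^\infty\frac{x^\alpha(1-\kappa x^\alpha)_+}{\kappa\,d(x)}\,dx=Q. \tag{5.1}$$

So the exact constant depends on the law of the entries, through its scalar denoising curve.

To prove (5.1), let $s\sim t$. The matrix $\hat A_s$ has independent centered entries, and $\mathbb E\hat A_s^*\hat A_s=\tilde D^2$, where $\tilde D$ is diagonal with

$$\tilde d_k^{\,2}=k^{-2\beta}\chi(sk^{-2\beta}/m).$$

Pinsker's solution for $\tilde D$ is as follows [1, 20]. Put $\nu_k=\varepsilon^2/\tilde d_k^{\,2}$ and $\Lambda_k=(1-\mu k^\alpha)_+$, with $\mu$ chosen so that $\sum_k\nu_kk^\alpha\Lambda_k=\mu Q$. The filter $\Lambda$ has maximal risk $r_0=\sum_k\nu_k\Lambda_k$ on $\Theta$. Also $r_0=\Phi(\tilde D,\Sigma_0)$, where $\Sigma_0=\operatorname{diag}(\nu_k\Lambda_k/(\mu k^\alpha))\in\mathcal S$.

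Riemann sums give $\mu\sim\kappa n^{-\alpha}$ and show that $r_0$ is equivalent to the expression in (5.1). The filter has $J\asymp n$ non-zero weights, and $\|S_{\Sigma_0}\|=O(1/n)$. Jensen's inequality gives $F_\pi(s,\Sigma_0)\ge r_0$, so (4.3) proves the lower bound.

For the upper bound, write the first $J$ columns of $\hat A_s$ as $G\tilde D$. The rows of $\sqrt mG$ are independent, isotropic and uniformly sub-Gaussian. With probability at least $1-2e^{-n}$, the singular values of $G$ are therefore $1+O(\sqrt{n/m})$ [23, Theorem 4.6.1]. On this event take $Z=\Lambda\tilde D^{-1}(G^*G)^{-1}G^*$, and otherwise take $Z=0$.

For $\theta\in\Theta$, the remaining columns add to $Z\hat A_s\theta$ a term which, given $G$, is centered with second moment

$$\|Z\|_2^2\,m^{-1}\sum_{k>J}\tilde d_k^{\,2}\theta_k^2=O(n/m)\,\varepsilon^2\|Z\|_2^2 .$$

Every $\Sigma\in\mathcal S$ is a mixture of matrices $\theta\theta^*$ with $\theta\in\Theta$. So (2.2) gives $F_\pi(s,\Sigma)\le(1+o(1))r_0+2Qe^{-n}$ on $\mathcal S$. Inequality (4.4) with $\Delta=t\sigma R/\varepsilon$ completes the proof of (5.1).

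## 6. Technical Lemmas

The first lemma shows that the posterior error of the operator averages out along the path, even in directions chosen from the data. It rests on the innovation process of filtering theory [10].

**Lemma 1.** *Suppose that Assumption A holds. Let $(z_s)$ be an $\ell^2$-valued, $(\mathcal F_s)$-progressive process, and let $v\in\ell^2$. For $0\le a<t$ with $\int_a^t\mathbb E\|z_s\|^2ds<\infty$,*

$$\mathbb E\Big(\int_a^t\langle z_s,(A-\hat A_s)v\rangle\,ds\Big)^2\le4\|v\|^2\int_a^t\mathbb E\|z_s\|^2\,ds .$$

*Proof.* By truncation and Fatou's lemma, we may assume that $z$ and $v$ involve finitely many coordinates. Put

$$W_s=sX_s-\int_0^s\hat A_u\,du=B_s+\int_0^s(A-\hat A_u)\,du .$$

The first expression shows that $W$ is adapted to $(\mathcal F_s)$. The second shows that its entries are continuous martingales, because $\mathbb E[A-\hat A_u\mid\mathcal F_s]=0$ for $u\ge s$. They have the same quadratic covariations as the entries of $B$. By Lévy's theorem they are independent $(\mathcal F_s)$-Brownian motions.

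The process $B$ is a Brownian motion in the larger filtration generated by $A$ and $\mathcal F_s$. The process $z$ is progressive in both filtrations. The process $W$ is a semimartingale in both, and the integral of $z$ against it is the same in both. Hence

$$\int_a^t\langle z_s,(A-\hat A_s)v\rangle\,ds=\int_a^t\langle z_s,dW_s\,v\rangle-\int_a^t\langle z_s,dB_s\,v\rangle .$$

We apply Itô's isometry to each integral in its own filtration. Each has second moment $\|v\|^2\int_a^t\mathbb E\|z_s\|^2ds$, and the claim follows. □

The next lemma is an inequality of van Trees type (compare [1, 11]). Let $\mathbb D^{1,2}$ be the Gaussian Sobolev space, $\nabla$ the gradient and $\nabla^*$ its adjoint. We use two standard facts.

**(G1)** A vector field $u\in\mathbb D^{1,2}$ belongs to the domain of $\nabla^*$ and satisfies $\mathbb E(\nabla^*u)^2\le\mathbb E\|u\|^2+\mathbb E\|\nabla u\|_2^2$. Almost surely, $\nabla^*u=0$ on $\{u=0\}$. Likewise $\nabla w=0$ on $\{w=0\}$ for scalar $w\in\mathbb D^{1,2}$ [18, Section 1.3].

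**(G2)** The element $I_r(f)$ of the $r$th Wiener chaos with symmetric kernel $f$ satisfies $\mathbb E\|I_r(f)\|^2=r!\|f\|^2$ and $\mathbb E\|\nabla I_r(f)\|^2=r\,r!\|f\|^2$. Its conditional expectation given a Gaussian subspace is obtained by projecting each argument of $f$ onto that subspace [13, Chapter 4], [18, Chapter 1].

**Lemma 2.** *Suppose that Assumption A holds. Let $\theta=Vg$, where $g$ is a white noise independent of $A$, and $V=\Sigma^{1/2}$ with $\operatorname{tr}\Sigma\le R^2$ for some $R>0$. Let $w=w(g)\in\mathbb D^{1,2}$ be non-zero, take values in $[0,1]$, and vanish when $\|Vg\|>R$. Then for all estimators $T$, all $h\in\ell^2$ and all $s\ge t+4R^2/\varepsilon^2$,*

$$\mathbb E\big[\langle T-\theta,h\rangle^2\mathbf 1_{\{w>0\}}\big]\ge\frac{(\mathbb Ew)^2}{\mathbb Ew^2+\mathbb E\|\nabla w\|^2}\ \mathbb E\langle P(\hat A_s,\Sigma)h,h\rangle .$$

*Proof.* We may assume that the left-hand side is finite. By density, we may then assume that $T_h=\langle T,h\rangle$ is a smooth, compactly supported function of finitely many observations.

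*Step 1: a coupling.* Let $\eta'$ and $\xi'$ be new independent white noises, and put

$$X'=A+\frac{\eta'}{\sqrt{s-t}},\qquad c=c(g)=\frac{Vg}{\varepsilon\sqrt{s-t}} .$$

On $\{w>0\}$ we have $\|c\|\le1/2$. Everywhere, $\sum_i\|\partial c/\partial g_i\|^2\le1/4$. Define

$$\xi=\eta'c+\sqrt{1-\|c\|^2}\,\xi'\quad\text{on }\{w>0\},\qquad\xi=\xi'\quad\text{elsewhere}.$$

Given $(A,X,g)$, this is a white noise. So $Y=A\theta+\varepsilon\xi$ has the correct joint law with $(A,X,g)$. On $\{w>0\}$ we can also write

$$Y=X'\theta+\varepsilon\sqrt{1-\|c\|^2}\,\xi', \tag{6.1}$$

where $A$ appears only through $X'$.

Let $\hat A=\mathbb E[A\mid X,X']$. It has the law of $\hat A_s$, and it equals $\mathbb E[A\mid X,X',g,\xi']$.

*Step 2: an identity.* Define $\varphi=(\varphi_1,\varphi_2)$ by

$$\varphi_1=(I+\varepsilon^{-2}V\hat A^*\hat AV)^{-1}Vh,\qquad\varphi_2=-\varepsilon^{-1}\hat AV\varphi_1 .$$

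Then

$$\|\varphi\|^2=\langle\varphi_1,Vh\rangle=\langle P(\hat A,\Sigma)h,h\rangle\le\langle\Sigma h,h\rangle.$$

Put $p=\mathbb E\|\varphi\|^2$. For fixed $(A,X)$, regard the error

$$e=T_h(X,AVg+\varepsilon\xi)-\langle Vg,h\rangle$$

as a function of $(g,\xi)$. With $j=\nabla_yT_h(X,Y)$, its gradient is $\nabla e=(VA^*j-Vh,\ \varepsilon j)$. Hence

$$\langle\varphi,\nabla e\rangle=\langle(A-\hat A)V\varphi_1,j\rangle-\|\varphi\|^2 .$$

By (6.1), $wj$ is a function of $(X,X',g,\xi')$, and so is $\varphi_1$. After multiplication by $w$, the first term on the right therefore has mean zero. Since $w$ and $\varphi$ are independent,

$$\mathbb E\langle u,\nabla e\rangle=-p\,\mathbb Ew,\qquad\text{where }u=w\,\mathbb E[\varphi\mid A,X,g,\xi]. \tag{6.2}$$

*Step 3: the Sobolev norm of $u$.* Fix $(A,X)$. Then $\varphi$ is a bounded function of $\eta'$, with a chaos expansion $\varphi=\sum_{r\ge0}I_r^{\eta'}(f_r)$.

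Fix $g$ with $w>0$. The projection of $\eta'_{kl}$ on the span of $\xi$ is $c_l\xi_k$. By (G2),

$$u=w\sum_{r\ge0}I_r^{\xi}\big(f_r[c,\dots,c]\big),$$

where the brackets denote contraction of the $r$ column indices with $c$. The contracted kernel has norm at most $2^{-r}\|f_r\|$. By the product rule and Step 1, its gradient in $g$ has norm at most $r2^{-r}\|f_r\|$.

Different chaoses in $\xi$ are orthogonal. Integrating in $\xi$, we get

$$\mathbb E_\xi\big(\|u\|^2+\|\nabla u\|_2^2\big)\le\sum_{r\ge0}4^{-r}\big[(1+r)w^2+(\|\nabla w\|+rw)^2\big]\,r!\|f_r\|^2 .$$

For $r=0$ the coefficient of $r!\|f_r\|^2$ equals $w^2+\|\nabla w\|^2$. For $r\ge1$ it is no larger, because $1+r+2r^2\le4^r$ and $2\le4^r$. On $\{w=0\}$, all terms of the series and their gradients vanish. So the series for $u$ converges in $\mathbb D^{1,2}$. By (G1), after integration over $g$ and $(A,X)$,

$$\mathbb E(\nabla^*u)^2\le\big(\mathbb Ew^2+\mathbb E\|\nabla w\|^2\big)\,p. \tag{6.3}$$

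*Step 4: conclusion.* By (6.2), $\mathbb E[e\,\nabla^*u]=-p\,\mathbb Ew$. By (G1), $\nabla^*u$ vanishes on $\{w=0\}$. The Cauchy–Schwarz inequality and (6.3) give

$$p^2(\mathbb Ew)^2\le\mathbb E[e^2\mathbf 1_{\{w>0\}}]\,\big(\mathbb Ew^2+\mathbb E\|\nabla w\|^2\big)\,p. \qquad\square$$

The last lemma is the form of the minimax theorem that we need.

**Lemma 3.** *Let $\Omega$ be $\mathcal A$, $\Theta$ or $\mathcal A\times\Theta$, and let $\mathcal R(T,\omega)$ be the quadratic risk of Section 4.1, 4.2 or 4.3, respectively. For every continuous function $f$ on $\Omega$,*

$$\inf_T\sup_{\omega\in\Omega}\{\mathcal R(T,\omega)-f(\omega)\}=\sup_\mu\inf_T\int\{\mathcal R(T,\omega)-f(\omega)\}\,\mu(d\omega),$$

*where $\mu$ runs over the probability measures on $\Omega$.*

*Proof.* Only the inequality $\le$ needs an argument. The space $\Omega$ is compact and metrizable. Let $\mathcal T$ be the convex set of bounded continuous estimators that depend on finitely many observations.

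Each coordinate of $A\theta$ is continuous in $(A,\theta)$ when $\|A\|$ stays bounded. By dominated convergence, $\mathcal R(T,\cdot)$ is continuous for $T\in\mathcal T$. The integral is therefore convex in $T\in\mathcal T$, and affine and continuous on the weakly compact set of measures $\mu$. Fan's theorem [9] allows us to exchange $\inf_{\mathcal T}$ and $\sup_\mu$.

Finally, for each $\mu$ the set $\mathcal T$ is dense in $L^2$ of the law of the data. So the infimum over $\mathcal T$ is the Bayes risk. □

## 7. Proofs of Theorem 1 and Proposition 1

**7.1. The lower bound in Theorem 1.** We may assume that $8\gamma^2<1$. Put $R^2=\varepsilon^2\Delta/4$ and $x=\operatorname{tr}\Sigma/R^2=4\gamma^2<1/2$. Apply Lemma 2 with

$$w=(1-\|Vg\|^2/R^2)_+ .$$

We have $\mathbb Ew\ge1-x$ and $\mathbb Ew^2\le\mathbb Ew$. Also $\mathbb E\|\nabla w\|^2\le4\operatorname{tr}(\Sigma^2)/R^4\le4x^2$. The factor in Lemma 2 is thus at least

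$$\frac{(1-x)^2}{1-x+4x^2}\ge1-2x=1-8\gamma^2 .$$

The inequality in this display is equivalent to $x(1-5x+8x^2)\ge0$, which holds for all $x\ge0$. □

**7.2. The upper bound in Theorem 1.** Put $z_s=Z_s^*h$ and

$$\bar p=\frac1\Delta\int_{t-\Delta}^t\mathbb E\langle P(\hat A_s,\Sigma)h,h\rangle\,ds .$$

We split the error as $\langle\theta^\star-\theta,h\rangle=E_1+E_2$, where

$$E_1=\frac1\Delta\int_{t-\Delta}^t\big\langle(Z_s\hat A_s-I)\theta+\varepsilon Z_s\xi,\,h\big\rangle\,ds,$$

$$E_2=\frac1\Delta\int_{t-\Delta}^t\langle z_s,(A-\hat A_s)\theta\rangle\,ds .$$

The pair $(\theta,\xi)$ is independent of $A$ and of the calibration path. Jensen's inequality and (2.1) give $\mathbb EE_1^2\le\bar p$.

By (2.1) again, $\varepsilon^2\|z_s\|^2\le\langle P(\hat A_s,\Sigma)h,h\rangle$. Lemma 1, applied conditionally on $\theta$, gives

$$\mathbb EE_2^2\le\frac{4\,\mathbb E\|\theta\|^2}{\Delta^2}\cdot\frac{\Delta\bar p}{\varepsilon^2}=4\gamma^2\bar p .$$

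The triangle inequality in $L^2$ proves (ii). Only the second moment of $\theta$ was used. □

**7.3. Proof of Proposition 1.** Fix an integer $k>6/\delta$. Let $b\to\infty$ and $m=\lceil b^3\rceil$. Random sign vectors and Hoeffding's inequality provide a set $U$ of unit vectors in $\mathbb R^m$ and a constant $c_k>0$ with

$$\log|U|\ge c_km,\qquad|\langle u,u'\rangle|\le\frac1{2k^2}\quad(u\ne u').$$

Write $\theta=(x,\vartheta)\in\mathbb R\times\mathbb R^m$, and let $(e_u)$ be the standard basis of $\mathbb R^U$. Set

$$\Theta=\{x^2+m^2\|\vartheta\|^2\le1\},\qquad A_u\theta=b\,(xu+m\vartheta,\ xe_u)\in\mathbb R^m\times\mathbb R^U,$$

and $\mathcal A=\{A_u:u\in U\}$. Then $R=1$ and $R_2^2=1+1/m$.

Only the first column of $A_u$ depends on $u$. Denote the two blocks of its noisy version by $(X^1,X^2)$, and the two blocks of $Y$ by $(Y^1,Y^2)$.

*The minimax risk is large.* Let $\sigma=\sigma_1$. Draw $u$ uniformly, take $x=\pm2^{-1/2}$ with an independent fair sign, and put $\vartheta=-xu/m$. Then $\theta\in\Theta$ and $Y^1$ is pure noise.

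Let $p_u$ be the posterior probability of $u$ given $X^1$. Let $L_u$ be the likelihood ratio of $X^1$ under $u$ against pure noise, and let $\mathbb E_0$ refer to pure noise. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_up_u^2=\frac1{|U|}\sum_u\mathbb E_0[L_up_u]\le|U|^{-1/2}e^{b^2/(2\sigma_1^2)} .$$

Given $X^1$ and the sign, the $\chi^2$ divergence of $(X^2,Y^2)$ from pure noise equals

$$\big(e^{b^2/\sigma_1^2+b^2/2}-1\big)\sum_up_u^2 .$$

Its expectation tends to zero, since $\log|U|\ge c_kb^3$. So the laws of the data under the two signs merge in total variation. It follows that $r(\mathcal A,\Theta)\ge1/2-o(1)$.

*Independent signals are easy.* Let $\sigma=\sigma_2$ and $\theta\sim\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal S$. The covariance of $z=m\vartheta$ has trace at most one. Let $\Pi$ project onto its eigenvectors with eigenvalue above $1/k$, so that $\Pi$ has rank at most $k$.

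Put $\mathcal L=\{u\in U:\|\Pi u\|^2>1/k\}$. The Gram matrix of $\mathcal L$ has norm at most $1+|\mathcal L|/(2k^2)$. Hence

$$\frac{|\mathcal L|}k\le\sum_{u\in\mathcal L}\|\Pi u\|^2\le k\Big(1+\frac{|\mathcal L|}{2k^2}\Big),$$

which gives $|\mathcal L|\le2k^2$.

Estimate $\vartheta$ by zero, at a cost of at most $m^{-2}$. If $X^2_v>b/2$ for some $v\in\mathcal L$, estimate $x$ by $Y^2_v/b$ for the first such $v$. Otherwise use

$$\hat x=b^{-2}\langle(I-\Pi)X^1,Y^1\rangle.$$

With probability tending to one, this rule selects $v=u$ when $u\in\mathcal L$, and selects $\hat x$ when $u\notin\mathcal L$. For fixed $u$ the selection is independent of the candidates, and all candidates have bounded second moments. Wrong selections therefore contribute $o(1)$.

If $u\in\mathcal L$, the selected candidate has risk $b^{-2}$. If $u\notin\mathcal L$, let $\xi^1$ and $\eta^1$ be the noises in $Y^1$ and $X^1$. Then

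$$\hat x-x=-x\|\Pi u\|^2+\big\langle(I-\Pi)u,\ z+\xi^1/b\big\rangle+\sigma_2b^{-2}\big\langle(I-\Pi)\eta^1,Y^1\big\rangle .$$

The three terms have second moments at most $k^{-2}$, $k^{-1}+b^{-2}$ and $\sigma_2^2(4b^2+m)/b^4$, respectively.

The risk is thus at most $6/k+o(1)$, uniformly in $u$ and $\Sigma$, and this is below $\delta$ for large $b$. Apply Theorem 1(i) with $t=\sigma_2^{-2}$ and $\Delta=16$, so that $\gamma^2\le1/16$. It gives $F_\pi(s,\Sigma)\le2\delta$ for every $\pi$ and every $s\ge\sigma_2^{-2}+16$. □

## References

[1] E. N. Belitser and B. Ya. Levit, *On minimax filtering on ellipsoids*, Math. Methods Statist., **4** (1995), 259–273.

[2] R. J. Carroll, D. Ruppert, L. A. Stefanski, and C. M. Crainiceanu, *Measurement Error in Nonlinear Models*, 2nd ed., Chapman and Hall/CRC, 2006.

[3] L. Cavalier and N. W. Hengartner, *Adaptive estimation for inverse problems with noisy operators*, Inverse Problems, **21** (2005), 1345–1361.

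[4] G. Chamberlain and G. Imbens, *Random effects estimators with many instrumental variables*, Econometrica, **72** (2004), 295–306.

[5] H. Dang, P. Patil, and A. Rinaldo, *High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality*, arXiv:2612.42617.

[6] S. Delattre, M. Hoffmann, D. Picard, and T. Vareschi, *Blockwise SVD with error in the operator and application to blind deconvolution*, Electron. J. Statist., **6** (2012), 2274–2308.

[7] S. Efromovich and V. Koltchinskii, *On inverse problems with unknown operators*, IEEE Trans. Inform. Theory, **47** (2001), 2876–2893.

[8] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal., **23** (2013), 532–569.

[9] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. USA, **39** (1953), 42–47.

[10] M. Fujisaki, G. Kallianpur, and H. Kunita, *Stochastic differential equations for the non linear filtering problem*, Osaka J. Math., **9** (1972), 19–40.

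[11] R. D. Gill and B. Ya. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli, **1** (1995), 59–79.

[12] M. Hoffmann and M. Reiss, *Nonlinear estimation for linear inverse problems with error in the operator*, Ann. Statist., **36** (2008), 310–336.

[13] S. Janson, *Gaussian Hilbert Spaces*, Cambridge Univ. Press, 1997.

[14] J. Johannes and M. Schwarz, *Adaptive Gaussian inverse regression with partially unknown operator*, arXiv:1204.1226.

[15] J. Kaipio and E. Somersalo, *Statistical inverse problems: discretization, model reduction and inverse crimes*, J. Comput. Appl. Math., **198** (2007), 493–504.

[16] C. Marteau, *Regularization of inverse problems with unknown operator*, Math. Methods Statist., **15** (2006), No. 4.

[17] A. Nemirovski, *Topics in Non-Parametric Statistics*, École d'été de Probabilités de Saint-Flour XXVIII, Springer, 2000.

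[18] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.

[19] R. Pathak, M. J. Wainwright, and L. Xiao, *Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints*, Ann. Statist., **52** (2024).

[20] M. S. Pinsker, *Optimal filtering of square-integrable signals in Gaussian noise*, Problems Inform. Transmission, **16** (1980), 120–133.

[21] V. Spokoiny, *Estimation and inference in error-in-operator model*, arXiv:2504.11834.

[22] M. Trabs, *Bayesian inverse problems with unknown operators*, Inverse Problems, **34** (2018), 085001.

[23] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.
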